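\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bt}{\mathbf{b}}
\newcommand{\tp}{\mathbf{t}}
\newcommand{\dleq}{\trianglelefteq}
\newcommand{\dgeq}{\trianglerighteq}
\newcommand{\eq}{\mathrel{==}}
\newcommand{\pass}{\twoheadleftarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wire}{\mathrm{Wire}}
\newcommand{\Cp}{\mathrm{Copy}}
\newcommand{\lin}{\mathrm{lin}}

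\title{The Decidability Boundary for Function-Free Programs\\ with Qualification and Convex Proximity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SQCLP scheme gives least models to logic programs whose unification is governed by a lattice-valued proximity relation. It compares compound terms by taking the greatest lower bound of the proximities of their components. We show that, in a natural geometric class, this is the only way of comparing vectors that keeps function-free programs decidable. The class consists of the translation-invariant proximity relations on $\R^d$ whose cuts are convex bodies or $\{0\}$, and programs use neither primitive constraints nor attenuation. Membership in least models is decidable over every fixed finite set of points and thresholds if and only if the relation acts coordinatewise in some basis. When proximity is given by a norm, unannotated Datalog programs are decidable in this sense if and only if the unit ball is a parallelotope. For Euclidean distance in dimension at least two, three integer points suffice for undecidability and two points do not. Moreover, a single Datalog program over those three points has an undecidable least model.
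\end{abstract}

\section{Introduction}
\label{sec:intro}

Function-free logic programs have decidable least models, and extensions of logic programming (shortly LP) differ widely in whether they retain this property. We begin by recalling three relevant lines of research.

The first line relaxes unification by means of a similarity or proximity relation \citep{Ses02,JR09}. The scheme SQCLP of \citet{RR10} combines this idea with constraints and qualification values. Their paper characterizes least models both as least fixpoints and by an inference system, and \citet{CRR14} implement the scheme by translation into constraint LP. In SQCLP, proximity need not be transitive and may relate basic values such as real numbers. It is extended to compound terms by greatest lower bounds. Thus, if the cost of identifying two reals is their distance, the cost of identifying two pairs is their distance in the maximum norm. For locations or feature vectors one would often prefer another distance. The scheme allows this, because vectors can be taken as basic values, and its semantic theorems then still apply. Those theorems leave open whether the least models of function-free programs can be decided.

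The second line adds constraints to Datalog \citep{KKR95}. Order constraints and gap-order constraints preserve decidability \citep{GS09,Rev93}, whereas integer difference constraints express all recursively enumerable sets \citep{Rev99}. In the latter case, the arithmetic needed to simulate a machine is supplied by the constraint language.

The third line obtains computation from distances. There are undecidable logics of metric spaces \citep{KWSSZ03}, and planar linkages of rigid bars can compute polynomial maps \citep{Kem76,KM02}. These formalisms can force points apart, by negation in one case and by rigidity in the other. A proximity-based program can only ask that points be close. It does not even pass parameters exactly, since every call may displace each argument by the whole tolerance in force.

In this paper we determine when the semantics of SQCLP can be sharpened to a decision procedure in this setting. We consider translation-invariant proximity relations on $\R^d$ whose cuts are convex bodies or $\{0\}$, with values in any qualification domain. Programs are finite and function-free, and have no primitive constraints and no attenuation. The results are as follows.
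\begin{enumerate}
\item If proximity acts coordinatewise in some basis, membership in least models is decidable over every fixed finite set of points and qualification values. Otherwise it is undecidable over some such set (Theorem~\ref{thm:main}). So the rule that SQCLP uses for compound terms has no decidable alternative in this class.
\item For Datalog programs without equations or annotations, queried at one qualification value, the boundary depends only on the corresponding cut. Among convex bodies, exactly the parallelotopes give decidability over every finite set of points (Theorem~\ref{thm:plain}).
\item For Euclidean distance and $d\geq 2$, three points give undecidability for such programs, and this number is optimal. One fixed program over the three points has a least model that is undecidable on atoms with rational arguments (Theorem~\ref{thm:euclid}).
\end{enumerate}
We know of no earlier classification of this kind, nor of an earlier proof of undecidability for the Euclidean case.

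The lower bound treats proximity conditions as cables and linearizes them near a taut position, as is customary for tensegrity frameworks \citep{RW81}. By convexity, every proof obeys the linearized conditions. Conversely, every strict solution of those conditions gives a proof once it has been scaled down enough. A recursive predicate supplies arbitrarily small scales, and so the program can follow a computation of any length. We also borrow from \citet{Tur69} a device for making matrices nonnegative.

Section~\ref{sec:basis} presents convex proximity relations and the part of SQCLP that we use. Section~\ref{sec:boundary} proves the results. Section~\ref{sec:conclusions} discusses particular instances and some open questions.

\section{Computational Basis}
\label{sec:basis}

\subsection{Convex Proximity Relations}

A \emph{qualification domain} $\cD=\langle D,\dleq,\bt,\tp,\circ\rangle$ is a lattice with bottom $\bt$ and top $\tp$, equipped with an attenuation operation $\circ$. From its axioms we need only that $\tp\circ\mu=\mu$, and that $\bt\neq\mu\circ\nu\dleq\mu\sqcap\nu$ whenever $\mu,\nu\neq\bt$. We call the elements other than $\bt$ \emph{levels}. They are closed under $\sqcap$ and $\sqcup$.

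The standard domains are the Boolean domain $\mathcal B$, the domain $\cU$ of certainty degrees $[0,1]$ with multiplication, and the domain $\cW$ of costs $[0,\infty]$ with addition and the reversed order. The levels of a strict product $\cD_1\otimes\cD_2$ are the pairs of levels, with componentwise order and attenuation.

We work in instances $\mathrm{SQCLP}(\cS,\cD,\cC)$ whose basic values are the elements of $V=\R^d$, called \emph{points}. The primitive predicates of the constraint domain $\cC$ play no role. (The scheme asks that $\cD$ be expressible in $\cC$. For the standard domains and their products, real arithmetic on one coordinate axis ensures this.) Distinct constructors or predicate symbols have proximity $\bt$, and so do a point and a term that is not a point. For terms $t,t'$ we abbreviate $\cS(t,t')\dgeq\mu$ as $t\sim_\mu t'$.

A \emph{convex body} is a compact convex set with nonempty interior. A \emph{parallelotope} is a set $\{z : |f_i(z)|\leq 1 \text{ for all } i\}$, where $f_1,\dots,f_d$ is a basis of the dual space $V^*$.

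\begin{defn}[Convex and coordinatewise proximity]
The relation $\cS$ is \emph{convex} iff $\cS(x,y)=s(x-y)$ for all points $x,y$ and some $s:V\to D$, and for every level $\mu$ the \emph{cut}
\[
K_\mu=\{z\in V : s(z)\dgeq\mu\}
\]
is a convex body or $\{0\}$. A convex $\cS$ is \emph{coordinatewise} iff some basis $v_1,\dots,v_d$ of $V$ satisfies
\[
s(z_1v_1+\dots+z_dv_d)=s(z_1v_1)\sqcap\dots\sqcap s(z_dv_d)\qquad(z_1,\dots,z_d\in\R).
\]
\end{defn}

From now on $\cS$ is assumed to be convex. Its cuts satisfy $K_\mu=-K_\mu$, by the symmetry of $\cS$. The last displayed identity is the rule by which SQCLP compares tuples. It holds iff every cut is a \emph{box} $\{\sum z_iv_i : |z_i|\leq\ell_i\}$ with $\ell_i\geq0$. Indeed, the identity makes each cut the product of its intersections with the axes. Conversely, if all cuts are boxes, the two sides lie above the same levels and are therefore equal.

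Every norm gives a convex $\cW$-valued relation $\cS(x,y)=\|x-y\|$, whose cuts are the closed balls centered at $0$. It is coordinatewise iff the unit ball is a parallelotope.

\subsection{Flat Programs and their Least Models}

An SQCLP clause has the form $p(\bar t)\xleftarrow{\alpha}B_1\sharp w_1,\dots,B_m\sharp w_m$. The attenuation factor $\alpha$ is a level, and each threshold $w_j$ is a level or the vacuous threshold `?'. We omit factors $\tp$ and thresholds `?', and we put $\mu\sqcup{?}=\mu$.

\begin{defn}[Flat and plain programs]
A finite program is \emph{flat} iff all its attenuation factors are $\tp$, its body atoms are defined atoms or equations $t\eq t'$, and its terms are variables, points or nullary constructors. A flat program is \emph{plain} iff it has no equations and all its thresholds are `?'.
\end{defn}

Syntactically, a plain program is an ordinary Datalog program. A program is \emph{linearly recursive} iff no clause has two body atoms that are mutually recursive with its head.

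We write $\cP\vdash A\sharp\mu$ when $A\sharp\mu\Leftarrow\emptyset$ is derivable in the inference system of \citet{RR10}. By their Theorem~3.2, for a defined atom $A$ this means that $A\sharp\mu\Leftarrow\emptyset$ belongs to the least model of $\cP$. In our setting only two inference rules apply. Rule SQEA infers $(t\eq t')\sharp\mu$ if $t\sim_\mu t'$. For a clause as above and a substitution $\theta$, rule SQDA infers $p(\bar u)\sharp\mu$ from premises $(u_i\eq t_i\theta)\sharp\mu_i$ and $B_j\theta\sharp\nu_j$. It requires that each $\nu_j$ meet the threshold $w_j$ and that
$\mu\dleq\bigsqcap_i\mu_i\sqcap\bigl(\alpha\circ\bigsqcap_j\nu_j\bigr)$.

Lowering the level of a conclusion preserves the validity of an inference. Hence, working down from the root, we can normalize any proof from a flat program so that it uses only the following rules.
\begin{itemize}
\item[(E)] Infer $(t\eq t')\sharp\mu$ if $t\sim_\mu t'$.
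\item[(D)] Infer $p(\bar u)\sharp\mu$ from the premises $B_j\theta\sharp(\mu\sqcup w_j)$, if $p(\bar t)\leftarrow B_1\sharp w_1,\dots,B_m\sharp w_m$ is a clause and $u_i\sim_\mu t_i\theta$ for all $i$.
\end{itemize}
All our arguments use these two rules. Note that $\theta$ may introduce points that do not occur in the program.

\begin{defn}[Membership problem]
Fix a finite set $F$ of points and a finite set $\Lambda$ of levels. An instance of \emph{membership over $F$ and $\Lambda$} consists of a flat program $\cP$, a ground function-free defined atom $A$ and a level $\lambda\in\Lambda$. All points of $\cP$ and $A$ must lie in $F$, and all thresholds in $\Lambda\cup\{?\}$. The question is whether $\cP\vdash A\sharp\lambda$.
\end{defn}

The elements of $F$ and $\Lambda$ act as letters of a fixed alphabet, so no representation of real numbers is involved. The question is equivalent to the solvability of the goal $A\sharp W$ with threshold condition $W\dgeq\lambda$. For if a solution uses a satisfiable constraint set $\Pi$, applying a valuation that satisfies $\Pi$ to its proof tree gives a proof without constraints.

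\section{The Decidability Boundary}
\label{sec:boundary}

\subsection{Coordinatewise Proximity}

The positive result follows by confining proofs to a finite set of points.

\begin{lem}[Finite images]
\label{lem:finite}
Let $\Lambda^*$ be the closure of $\Lambda$ under $\sqcup$. Suppose that $r:V\to V$ has finite range, fixes every point of $F$, and preserves $\sim_\mu$ for each $\mu\in\Lambda^*$. Then membership over $F$ and $\Lambda$ is decidable.
\end{lem}

\begin{proof}
Given $\cP$ and $A$, extend $r$ to terms by fixing the nullary constructors of $\cP$ and $A$, and sending all remaining terms other than points to one fresh nullary constructor. The extension still preserves $\sim_\mu$ for $\mu\in\Lambda^*$.

A proof of $A\sharp\lambda$ by (E) and (D) has all its levels in the finite set $\Lambda^*$. Applying $r$ to its arguments and substitutions gives another proof of $A\sharp\lambda$. So it suffices to saturate a finite set of qualified atoms under (E) and (D). The restrictions of the relations $\sim_\mu$ to $r(V)$ are fixed finite tables, which can be built into the algorithm.
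\end{proof}

\begin{prop}[Boxes give decidability]
\label{prop:boxes}
If the cuts $K_\mu$ with $\mu\in\Lambda^*$ are boxes in a common basis, then membership over $F$ and $\Lambda$ is decidable.
\end{prop}

\begin{proof}
We may assume $F\neq\emptyset$. We define $r$ separately on each coordinate. Let $H$ be the set of values of this coordinate on $F$, let $m=\max H$, and let $L$ be the finite set of half-widths of the cuts in this coordinate. Let $G$ consist of all numbers $h+\ell_1+\dots+\ell_n\leq m$ with $h\in H$, $n\geq0$ and $\ell_i\in L$. This set is finite and contains $H$. Define $r(x)$ as the least element of $G$ that is at least $\min(x,m)$. Then $r$ fixes $H$.

It remains to show that $y\leq x+\ell$ implies $r(y)\leq r(x)+\ell$ for $\ell\in L$. This is clear if $r(x)+\ell\geq m$. Otherwise $r(x)<m$, so that $x\leq r(x)$. Then $r(x)+\ell$ is an element of $G$ that is at least $y$, and the inequality follows. Now Lemma~\ref{lem:finite} applies.
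\end{proof}

\subsection{Frames}

We next isolate the geometric configuration that is present in all remaining cases.

\begin{defn}[Frames]
A \emph{frame at level $\lambda$} consists of $k\geq3$ levels $\lambda_j\dgeq\lambda$ with $\lambda_1=\lambda$, points $e_j\in K_{\lambda_j}$, and functionals $\varphi_j\in V^*$ with $\varphi_1(e_1)=1$, such that:
\begin{itemize}
\item[(F1)] the map $z\mapsto(\varphi_1(z),\dots,\varphi_k(z))$ has image $\{a\in\R^k : a_1+\dots+a_k=0\}$;
\item[(F2)] if $e_j+z\in K_{\lambda_j}$, then $\varphi_j(z)\leq0$;
\item[(F3)] if $\varphi_j(z)<0$, then $e_j+\eps z\in K_{\lambda_j}$ for all sufficiently small $\eps>0$.
\end{itemize}
The frame is \emph{uniform} iff $\lambda_j=\lambda$ for all $j$.
\end{defn}

\begin{exmp}[Running example]
\label{ex:running}
Take the $\cW$-valued Euclidean distance on $\R^2$, and let
\[
e_1=(1,0),\qquad e_2=(-\tfrac35,\tfrac45),\qquad e_3=(-\tfrac35,-\tfrac45).
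\]
Since $e_1+\frac56e_2+\frac56e_3=0$, the scalar products with $e_1$, $\frac56e_2$ and $\frac56e_3$ complete a uniform frame at level $1$. Appending zero coordinates gives a frame in every dimension $d\geq2$.
\end{exmp}

\begin{prop}[Existence of frames]
\label{prop:frames}
\leavevmode
\begin{enumerate}
\item If $K_\lambda$ is a convex body other than a parallelotope, there is a uniform frame at level $\lambda$.
\item If $\cS$ is not coordinatewise, there is a frame with at most two distinct levels.
\end{enumerate}
\end{prop}

\begin{proof}
Let $K$ be a symmetric convex body and $N$ the norm with unit ball $K$. Call $(e,h)$ a \emph{tangent pair} of $K$, and $h$ a \emph{tangent functional}, if $N(e)=1$ and $N$ is differentiable at $e$ with derivative $h$. In that case
\begin{equation}
\label{eq:tangent}
h(e)=1,\qquad h\leq N,\qquad N(e+\eps z)=1+\eps h(z)+o(\eps),
\end{equation}
and $(-e,-h)$ is also a tangent pair.

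A finite convex function on $\R^d$ is differentiable on a dense set \citep[Theorem~25.5]{Roc70}. By homogeneity, the supremum of the tangent functionals agrees with $N$ on a dense set. This supremum is a seminorm, hence continuous, so it equals $N$. In particular the tangent functionals span $V^*$. Each has maximum $1$ on $K$, so proportional ones agree up to sign.

In both cases of the proposition we first find a basis $f_1,\dots,f_d$ of tangent functionals of a cut $K_\lambda$, and a tangent functional $g$ of a cut $K_\mu$ with $\mu\dgeq\lambda$, such that $g$ is proportional to no $f_i$.

In case 1, take $\mu=\lambda$ and any basis of tangent functionals. If there were no such $g$, we would have $N=\max_i|f_i|$, and $K_\lambda$ would be a parallelotope.

In case 2, we may assume by case 1 that every cut other than $\{0\}$ is a parallelotope. The tangent functionals of a parallelotope lie on exactly $d$ lines of $V^*$. Since $\cS$ is not coordinatewise, two cuts $K_\mu$ and $K_\nu$ have different sets of lines. Put $\lambda=\mu\sqcap\nu$. The cut $K_\lambda$ contains $K_\mu$, so it is a parallelotope. Its set of lines differs from that of one of the two cuts, say $K_\mu$. This provides the $f_i$ and $g$.

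The expansion of $g$ in the basis involves at least two of the $f_i$. Changing signs of tangent pairs, we write it as $c_1h_1+\dots+c_kh_k=0$ with $k\geq3$, all $c_j>0$ and $c_1=1$. Here $h_1,\dots,h_{k-1}$ are independent and belong to tangent pairs $(e_j,h_j)$ of $K_\lambda$, while $(e_k,h_k)$ is a tangent pair of $K_\mu$. Put $\varphi_j=c_jh_j$, $\lambda_k=\mu$, and $\lambda_j=\lambda$ for $j<k$. The $\varphi_j$ have sum $0$ and rank $k-1$, which gives (F1). Properties (F2) and (F3) follow from \eqref{eq:tangent}.
\end{proof}

\subsection{Linear Inequalities from Proximity}

In this subsection and the next we fix a frame at level $\lambda$. We write $[x]_j$ for $\varphi_j(x)$, and call $[x]=[x]_1$ the \emph{value} of the point $x$. Our aim is to program linear inequalities between values, in the following sense.

\begin{defn}[Realization]
Let $\Sigma$ be a finite system of non-strict homogeneous linear inequalities on $V^n$. A relation $R\subseteq V^n$ \emph{realizes} $\Sigma$ iff:
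\begin{itemize}
\item[(a)] every tuple in $R$ satisfies $\Sigma$;
\item[(b)] if $\bar x$ satisfies every inequality of $\Sigma$ strictly, then $\eps\bar x\in R$ for all sufficiently small $\eps>0$.
\end{itemize}
\end{defn}

By (F2) and (F3), the condition $e_j+z\in K_{\lambda_j}$ realizes $[z]_j\leq0$. Realization is preserved by substituting linear expressions for variables, and a finite conjunction realizes the union of the corresponding systems. We also use the following evident rule. Suppose that $R(\bar x,\bar y)$ realizes $\Sigma(\bar x,\bar y)$, that $\Sigma$ implies $\Sigma'(\bar x)$, and that every strict solution of $\Sigma'$ extends to a strict solution of $\Sigma$. Then $\exists\bar y\,R$ realizes $\Sigma'$.

The basic device is a chain of six proximity conditions laid around a hexagon.

\begin{defn}[Wires]
Let $\{j,j'\}=\{2,3\}$. Put
\[
(i_1,\dots,i_6)=(1,j',j,1,j',j),\qquad \sigma_t=(-1)^{t-1},\qquad b_t=\sigma_1e_{i_1}+\dots+\sigma_te_{i_t},
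\]
so that $b_0=b_6=0$. The relation $\Wire_j(x,z)$ holds iff there are points $p_0=x,p_1,\dots,p_5,p_6=z$ satisfying
\begin{align*}
\text{the \emph{links}}\quad & p_{t}\sim_{\lambda_{i_t}}p_{t-1} && (1\leq t\leq6),\\
\text{and the \emph{guards}}\quad & p_t\sim_{\lambda_l}b_t-\sigma_te_l && (1\leq t\leq5,\ \ l\in\{1,\dots,k\}\setminus\{i_t,i_{t+1}\}).
\end{align*}
\end{defn}

\begin{exmp}[A Euclidean wire]
For the frame of Example~\ref{ex:running} and $j=2$, the points $b_0,\dots,b_5$ are
\[
(0,0),\quad(1,0),\quad(\tfrac85,\tfrac45),\quad(1,\tfrac85),\quad(0,\tfrac85),\quad(-\tfrac35,\tfrac45).
\]
They form a hexagon with unit sides. Each of $p_1,\dots,p_5$ has one guard, which ties it to a point outside the hexagon. For instance, $p_1$ is tied to $(\frac85,-\frac45)$. The guards prevent the chain from collapsing, so that a pull at one end is felt at the other.
\end{exmp}

\begin{lem}[Transmission]
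\label{lem:wire}
$\Wire_j(x,z)$ realizes $[x]+[z]_j\geq0$.
\end{lem}

\begin{proof}
Write $p_t=b_t+\xi_t$, so that $\xi_0=x$ and $\xi_6=z$. Put
\[
\alpha_t=\sigma_t[\xi_t]_{i_t}\quad(1\leq t\leq6),\qquad
\beta_t=\sigma_{t+1}[\xi_t]_{i_{t+1}}\quad(0\leq t\leq5).
\]
Since cuts are symmetric, link $t$ says that $e_{i_t}+\sigma_t(\xi_t-\xi_{t-1})\in K_{\lambda_{i_t}}$, and guard $(t,l)$ says that $e_l+\sigma_t\xi_t\in K_{\lambda_l}$. As conditions on $\xi_0,\dots,\xi_6$, the links and guards thus realize the system
\[
\alpha_t\leq\beta_{t-1}\quad(1\leq t\leq 6),\qquad \sigma_t[\xi_t]_l\leq0\quad(1\leq t\leq5,\ l\neq i_t,i_{t+1}).
\]
By (F1) we have $\beta_t=\alpha_t+\sum_{l\neq i_t,i_{t+1}}\sigma_t[\xi_t]_l$ for $1\leq t\leq5$. Therefore the system implies
\[
[x]=\beta_0\geq\alpha_1\geq\beta_1\geq\dots\geq\alpha_5\geq\beta_5\geq\alpha_6=-[z]_j .
\]

Conversely, let $[x]>-[z]_j$. Choose the ten intermediate numbers so that this chain decreases strictly. By (F1), for $1\leq t\leq5$ there is a vector $\xi_t$ that has the chosen $\alpha_t,\beta_t$ and satisfies $\sigma_t[\xi_t]_l=(\beta_t-\alpha_t)/(k-2)<0$ for the other $k-2$ indices $l$. This is a strict solution of the system.
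\end{proof}

Using wires we define two more relations:
\begin{align*}
\Cp(x,y)&\iff\exists z\,\bigl(\Wire_2(x,z)\wedge\Wire_2(-y,-z)\bigr),\\
\mathrm{Add}(x,y,z)&\iff\exists u\,\Bigl(\Wire_2(x,u)\wedge\Wire_3(y,u)\wedge\bigwedge_{l>3}u\sim_{\lambda_l}e_l\ \wedge\ \Cp(u,z)\Bigr).
\end{align*}

\begin{lem}[Copying and adding]
\label{lem:add}
$\Cp(x,y)$ realizes $[y]\leq[x]$, and $\mathrm{Add}(x,y,z)$ realizes $[z]\leq[x]+[y]$.
\end{lem}

\begin{proof}
The conjunction in $\Cp$ realizes $[y]\leq-[z]_2\leq[x]$. By (F1), $[z]_2$ can be any real number, and the first claim follows.

The conjunction in $\mathrm{Add}$ realizes
\[
[u]_2\geq-[x],\qquad [u]_3\geq-[y],\qquad [u]_l\geq0\ \ (l>3),\qquad [z]\leq[u].
\]
Since $[u]=-\sum_{l>1}[u]_l$, these inequalities imply $[z]\leq[x]+[y]$. Conversely, let $[z]<[x]+[y]$. For $\eta>0$, choose $u$ with $[u]_2=\eta-[x]$, $[u]_3=\eta-[y]$ and $[u]_l=\eta$ for $l>3$. Then $[u]=[x]+[y]-(k-1)\eta$, so all inequalities are strict when $\eta$ is small.
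\end{proof}

We now turn these relations into clauses. Let $F_0$ be the finite set consisting of $0$, the $e_l$, the points $b_t-\sigma_te_l$ in the guards of both wires, and their negatives.

A clause body with distinguished variables $\bar X$ \emph{holds} at $\bar x$ iff some substitution $\theta$ with $\bar X\theta=\bar x$ makes $B\theta\sharp(\lambda\sqcup w)$ derivable for each of its atoms $B\sharp w$. A relation is \emph{definable} iff it is the set of tuples at which some body holds, with the help of non-recursive flat clauses for fresh predicates. We require all points used to lie in $F_0$, and all thresholds other than `?' to be among the $\lambda_j$. \emph{If the frame is uniform, we also require the body and the clauses to be plain.}

Definable relations are closed under conjunction, existential quantification, identification of variables and substitution of $0$. If $R(\bar x)$ is definable, then so is $R(-\bar x)$: negate all points in a fresh copy of the definition.

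The second item of the next lemma deals with inexact parameter passing. The displacement allowed by a call serves as the first link of a wire.

\begin{lem}[Programming with wires]
\label{lem:program}
\leavevmode
\begin{enumerate}
\item The relations $\Wire_j$, $\Cp$ and $\mathrm{Add}$ are definable.
\item Given an $n$-ary predicate $q$ and a body $\Phi$ with distinguished variables $X_1,\dots,X_n$, one can compute a finite set of clauses, written $q(\bar X)\pass\Phi$, with the following property. Exactly one of the clauses has head predicate $q$, and $q(\bar u)\sharp\lambda$ has a proof using that clause at the root iff $\Phi$ holds at some $\bar x$ with $\Cp(u_i,x_i)$ for all $i$. The atoms of $\Phi$ are then derived in proper subproofs. If the frame is uniform and $\Phi$ is plain, the clauses are plain.
\end{enumerate}
\end{lem}

\begin{proof}
For item 1 it suffices to define the wires and the conditions $x\sim_{\lambda_l}c$ for $c\in F_0$. Once this is done, let $\Psi(\bar X,\bar Z)$ be a body defining $\bigwedge_i\Wire_2(-x_i,-z_i)$, with fresh local variables.

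Suppose first that the frame is not uniform. Since $\lambda\sqcup\lambda_l=\lambda_l$, the atom $(t\eq t')\sharp\lambda_l$ expresses $t\sim_{\lambda_l}t'$. This proves item 1. For item 2, use one clause with head $q(Y_1,\dots,Y_n)$. Its body consists of $\Psi(\bar X,\bar Z)$, of $\Phi$, and, for each $i$, of the guards and the links $2,\dots,6$ of a copy of $\Wire_2$ with $p_1=Y_i$ and $p_6=Z_i$. Rule (D) contributes $u_i\sim_\lambda Y_i\theta$. This is the missing first link, because $\lambda_{i_1}=\lambda$.

Suppose now that the frame is uniform. With the fact $\mathit{near}_c(c)$, the atom $\mathit{near}_c(X)$ defines $x\sim_\lambda c$. Let $\Gamma_t(X)$ be the list of such atoms expressing the guards of $p_t$. It is nonempty, so it forces $X$ to be a point. Consider the clauses
\begin{align*}
w(X,Z)&\leftarrow\Gamma_1(X),\Gamma_5(Z),w'(X,Z),\\
w'(X,Z)&\leftarrow\Gamma_2(X),\Gamma_4(Z),w''(X,Z),\\
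w''(X,X)&\leftarrow\Gamma_3(X).
\end{align*}
In a proof of $w(p_0,p_6)\sharp\lambda$, call the three instantiated heads $w(p_1,p_5)$, $w'(p_2,p_4)$ and $w''(p_3,p_3)$. The conditions that (D) imposes on them are exactly the six links. Hence $w$ defines the wire.

For item 2, take the guards of $\Wire_2$, put $q^{(1)}=q$, and use fresh predicates $q^{(2)},\dots,q^{(6)}$ with the clauses
\begin{align*}
q^{(t)}(\bar Y)&\leftarrow\Gamma_t(Y_1),\dots,\Gamma_t(Y_n),q^{(t+1)}(\bar Y)\qquad(1\leq t\leq5),\\
q^{(6)}(\bar Z)&\leftarrow\Psi(\bar X,\bar Z),\Phi .
\end{align*}
The $i$-th arguments of the six instantiated heads are subject precisely to the conditions on $p_1,\dots,p_6$ in a wire with $p_0=u_i$.
\end{proof}

\begin{prop}[Linear inequalities]
\label{prop:linear}
For all integers $a_1,\dots,a_n$ different from $0$, where $n\geq1$, one can compute the definition of a relation that realizes $a_1[x_1]+\dots+a_n[x_n]\geq0$.
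\end{prop}

\begin{proof}
Repeating variables and padding with the point $0$, write the inequality as
\[
[y_1]+\dots+[y_m]\leq[z_1]+\dots+[z_m],\qquad m\geq2.
\]
By Lemma~\ref{lem:add}, a chain of $m-1$ copies of $\mathrm{Add}$ realizes $[u]\leq\sum_i[z_i]$. Indeed, a strict solution extends to the intermediate variables by dividing the slack equally among the additions. Negating all arguments gives a definable relation that realizes $[u]\geq\sum_i[y_i]$. Conjoin the two relations and quantify $u$. If the original inequality is strict, $[u]$ can be chosen strictly between its two sides.
\end{proof}

We write such bodies as $\lin(\cdot)$, leaving out the value brackets. For example, $\lin(Y\leq3X)$ realizes $[y]\leq3[x]$.

Homogeneous inequalities cannot exclude the zero solution, and a fixed positive constant would obstruct scaling. Recursion overcomes both difficulties.

\begin{lem}[Arbitrarily small positive values]
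\label{lem:pos}
For every sufficiently small $\delta>0$, the clauses
\[
\mathit{pos}((1+\delta)e_1)\leftarrow\qquad\qquad
\mathit{pos}(X)\pass\lin(Y\leq3X),\ \mathit{pos}(Y)
\]
derive $\mathit{pos}(x)\sharp\lambda$ only for points $x$ with $[x]>0$, and derive $\mathit{pos}(\eps e_1)\sharp\lambda$ for all $\eps\in(0,2]$.
\end{lem}

\begin{proof}
The fact applies to $x$ iff $e_1+(\delta e_1-x)\in K_\lambda$, and then $[x]\geq\delta$ by (F2). The recursive rule derives $\mathit{pos}(x)$ from $\mathit{pos}(y)$ only if $[y]\leq3[x]$. The first claim follows by induction on proofs.

Since $\frac56<1$ and $2<3\cdot\frac56$, there is $\eps_0\in(0,1]$ such that, for all $\eps\in(0,\eps_0]$, we have $\Cp(\eps e_1,\frac56\eps e_1)$ and the body $\lin(Y\leq3X)$ holds at $X=\frac56\eps e_1$, $Y=2\eps e_1$. The number $\eps_0$ does not depend on $\delta$. Take $\delta\leq\eps_0$. The fact derives $\mathit{pos}(\eps e_1)$ for $\delta\leq\eps\leq2$, because then $|1+\delta-\eps|\leq1$. For $\eps<\delta$, the recursive rule reduces $\mathit{pos}(\eps e_1)$ to $\mathit{pos}(2\eps e_1)$, and finitely many doublings reach $[\delta,2]$.
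\end{proof}

We fix such a $\delta$ and put $F_1=F_0\cup\{(1+\delta)e_1\}$.

\subsection{Simulating Counter Machines}

We describe an operation on two counters $c=(c_1,c_2)\in\N^2$ by a pair $\tau=(g,f)$ of integer affine maps. It is \emph{enabled} at $c$ iff $g(c)\geq0$, and it then yields $f(c)$. The operations are as follows, for $i=1,2$:
\[
\begin{array}{l|cccc}
\tau & \mathit{skip} & \mathit{inc}_i & \mathit{dec}_i & \mathit{zero}_i\\ \hline
g(c) & 1 & 1 & 2c_i-1 & 1-2c_i\\
f & \text{identity} & \text{add $1$ to $c_i$} & \text{subtract $1$ from $c_i$} & \text{identity}
\end{array}
\]
An enabled operation always has $g(c)\geq1$. A \emph{machine} has finitely many states, including an initial state $q_0$ and a halting state $q_h$, and finitely many transitions $(q,\tau,q')$. It \emph{halts} from a configuration iff it can reach $q_h$. Halting from $(q_0,(0,0))$ is $\Sigma_1$-complete, that is, many-one complete for the recursively enumerable sets. There is also a fixed machine for which the set of $n$ such that it halts from $(q_0,(n,0))$ is $\Sigma_1$-complete \citep[Chapter~14]{Min67}.

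Passing a parameter can decrease its value, so we need a representation in which such losses never enable a wrong transition. Put
\[
v(c)=(c_1,\ c_2,\ 1,\ -c_1-c_2-1),\qquad \mathbf 1=(1,1,1,1).
\]
Every integer affine function of $c$ has the form $a\cdot v(c)$ with $a\in\Z^4$. Since $\mathbf 1\cdot v(c)=0$, we can add a multiple of $\mathbf 1$ and take $a\in\N^4$; this is the device of \citet{Tur69}. So for each $\tau=(g,f)$ there are $a_\tau\in\N^4$ and $M_\tau\in\N^{4\times4}$ with
\[
a_\tau\cdot v(c)=g(c),\qquad M_\tau v(c)=v(f(c)).
\]
For quadruples of variables $\bar X,\bar Y$, we define the bodies
\begin{align*}
T_\tau(\bar X,\bar Y):\quad&\lin(0\leq a_\tau\cdot\bar X),\ \ \lin(Y_i\leq(M_\tau\bar X)_i)\ \ (1\leq i\leq4);\\
\mathit{Init}(\bar X):\quad&\mathit{pos}(U),\ \lin(X_1\leq0),\ \lin(X_2\leq0),\ \lin(X_3\leq U),\ \lin(X_4\leq-U).
\end{align*}
We apply $\Cp$ and $[\cdot]$ to tuples componentwise. For $s\in\R^4$ we write $se_1$ for $(s_1e_1,\dots,s_4e_1)$, so that $[se_1]=s$. For a real $u>0$, we say that $\bar x\in V^4$ is \emph{$u$-below $c$} iff $[\bar x]\leq u\,v(c)$ componentwise.

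\begin{lem}[Soundness of steps]
\label{lem:sound}
If $\mathit{Init}$ holds at $\bar x$, then $\bar x$ is $u$-below $(0,0)$ for some $u>0$. Moreover, if $\bar x$ is $u$-below $c$, then:
\begin{enumerate}
\item $\Cp(\bar x,\bar y)$ implies that $\bar y$ is $u$-below $c$;
\item $T_\tau(\bar x,\bar y)$, where $\tau=(g,f)$, implies that $\tau$ is enabled at $c$ and that $\bar y$ is $u$-below $f(c)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\mathit{Init}$, let $u$ be the value of $U$, which is positive by Lemma~\ref{lem:pos}. Item 1 follows from Lemma~\ref{lem:add}. For item 2, nonnegativity gives $0\leq a_\tau\cdot[\bar x]\leq u\,g(c)$ and $[\bar y]\leq M_\tau[\bar x]\leq u\,v(f(c))$.
\end{proof}

Fix an integer $L$ that exceeds twice the sum of the entries of each $a_\tau$ and of each row of each $M_\tau$.

\begin{lem}[Every finite run can be followed]
\label{lem:runs}
Suppose that, for $0\leq t<n$, the operation $\tau_t$ is enabled at $c^{(t)}$ and yields $c^{(t+1)}$. For $0\leq t\leq n$ put
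\[
\bar x_t=\bigl(v(c^{(t)})-L^{t-n}\mathbf 1\bigr)e_1,\qquad
\bar x'_t=\bigl(v(c^{(t)})-2L^{t-n}\mathbf 1\bigr)e_1 .
\]
For all sufficiently small $\eps>0$, we have $\Cp(\eps\bar x_t,\eps\bar x'_t)$ for $t\leq n$ and $T_{\tau_t}(\eps\bar x'_t,\eps\bar x_{t+1})$ for $t<n$. If $c^{(0)}=(0,0)$, we also have $\mathit{Init}(\eps\bar x_0)$.
\end{lem}

\begin{proof}
There are finitely many conditions, so it suffices to check that the inequalities they realize are strict before scaling. Clearly $[\bar x'_t]<[\bar x_t]$ in every component. For $t<n$, the choice of $L$ gives
\[
a_{\tau_t}\cdot[\bar x'_t]>1-L^{t+1-n}\geq0,\qquad
M_{\tau_t}[\bar x'_t]>v(c^{(t+1)})-L^{t+1-n}\mathbf 1=[\bar x_{t+1}].
\]
For $\mathit{Init}$, the four inequalities are strict at $\bar x_0$ and $U=e_1$, and $\mathit{pos}(\eps e_1)$ holds by Lemma~\ref{lem:pos}.
\end{proof}

\begin{prop}[Frames give undecidability]
\label{prop:hard}
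From a machine one can compute a flat program $\cP$ over $F_1$ and $\{\lambda_1,\dots,\lambda_k\}$ such that $\cP\vdash\mathit{go}\sharp\lambda$ iff the machine halts from $(q_0,(0,0))$. The program is linearly recursive, its predicates have arity at most four, and it is plain if the frame is uniform.
\end{prop}

\begin{proof}
Use a predicate of arity four for each state. Besides the auxiliary clauses and those for $\mathit{pos}$, the program contains
\begin{align*}
\mathit{go}&\leftarrow\mathit{Init}(\bar X),\ q_0(\bar X),\\
q(\bar X)&\pass T_\tau(\bar X,\bar Y),\ q'(\bar Y)&&\text{for each transition }(q,\tau,q'),\\
q_h(\bar X)&\pass{}&&\text{with empty body.}
\end{align*}
The syntactic claims follow from the clauses in the proof of Lemma~\ref{lem:program}.

We claim that if $\cP\vdash q(\bar x)\sharp\lambda$ and $\bar x$ is $u$-below $c$, then the machine halts from $(q,c)$. This is trivial for $q=q_h$. Otherwise the proof starts with the clauses for some transition $(q,\tau,q')$, where $\tau=(g,f)$. By Lemmas~\ref{lem:program} and~\ref{lem:sound}, $\tau$ is enabled at $c$, and a proper subproof derives $q'(\bar y)\sharp\lambda$ for some $\bar y$ that is $u$-below $f(c)$. The claim follows by induction. Together with the first statement of Lemma~\ref{lem:sound}, it shows that $\cP\vdash\mathit{go}\sharp\lambda$ implies halting.

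Conversely, take a halting run of length $n$, and choose $\eps$ by Lemma~\ref{lem:runs}. Backward induction on $t$, using Lemma~\ref{lem:program}, gives $\cP\vdash q(\eps\bar x_t)\sharp\lambda$, where $q$ is the state after $t$ steps. Since $\mathit{Init}(\eps\bar x_0)$ holds, we obtain $\cP\vdash\mathit{go}\sharp\lambda$.
\end{proof}

The two classification theorems now follow.

\begin{thm}[Decidability boundary for flat programs]
\label{thm:main}
Let $\cS$ be a convex proximity relation on $\R^d$ with values in any qualification domain.
\begin{enumerate}
\item If $\cS$ is coordinatewise, then membership over $F$ and $\Lambda$ is decidable for all finite $F$ and $\Lambda$.
\item Otherwise, membership is $\Sigma_1$-hard over some finite $F$ and some $\Lambda$ with at most two elements. This holds even for linearly recursive programs with predicates of arity at most four.
\end{enumerate}
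\end{thm}

\begin{proof}
Item 1 follows from Proposition~\ref{prop:boxes}, and item 2 from Propositions~\ref{prop:frames}(2) and~\ref{prop:hard}.
\end{proof}

\begin{thm}[Decidability boundary for plain programs]
\label{thm:plain}
Let $\cS$ be convex and let $K_\lambda\neq\{0\}$. If $K_\lambda$ is a parallelotope, then membership for plain programs over $F$ and $\{\lambda\}$ is decidable for every finite $F$. Otherwise it is $\Sigma_1$-hard for some finite $F$, even for linearly recursive programs with predicates of arity at most four.
\end{thm}

\begin{proof}
A parallelotope is a box in a suitable basis, so Proposition~\ref{prop:boxes} applies with $\Lambda=\{\lambda\}$. In the other case use Propositions~\ref{prop:frames}(1) and~\ref{prop:hard}.
\end{proof}

\subsection{Euclidean Proximity}

In this subsection $d\geq2$ and $\cS$ is the $\cW$-valued Euclidean distance, so that $x\sim_1y$ means $\|x-y\|_2\leq1$. Here the lower bound needs only integer data, and the number of points can be minimized.

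\begin{thm}[Three points suffice and are necessary]
\label{thm:euclid}
There is a set $\Delta$ of three points with integer coordinates such that:
\begin{enumerate}
\item membership for plain programs over $\Delta$ and $\{1\}$ is $\Sigma_1$-complete;
\item for one fixed plain program $\cP$ whose points lie in $\Delta$, and one predicate $\mathit{acc}$, the set
$\{\bar x\in(\mathbb Q^d)^4 : \cP\vdash\mathit{acc}(\bar x)\sharp1\}$ is $\Sigma_1$-complete.
\end{enumerate}
On the other hand, membership over $F$ and $\{1\}$ is decidable whenever $|F|\leq2$.
\end{thm}

\begin{proof}
\emph{Upper bounds.} As in Lemma~\ref{lem:finite}, the terms other than points in a proof can be taken from a finite set. Once these terms and the tree of clauses have been chosen, the existence of suitable points is a first-order statement about the reals with rational parameters. Such statements are decidable \citep{Tar51}. Hence the sets in items 1 and 2 are recursively enumerable.

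If $|F|\leq2$, project $V$ orthogonally onto a line containing $F$. This does not increase distances. Composing with the one-dimensional map from Proposition~\ref{prop:boxes} gives a map as required by Lemma~\ref{lem:finite}.

\smallskip
\emph{Reduction to three points.} We use the frame of Example~\ref{ex:running}, and omit the trailing zero coordinates. For an integer $N\geq1$ let
\[
\Delta_N=\{(-3N,-4N),\ (9N,-4N),\ (-3N,12N)\}.
\]
Call a point $a$ \emph{available} if $a\in\Delta_N$, or if some plain body holds exactly at $a$, with the help of non-recursive plain clauses and using only points of $\Delta_N$. An available point outside $\Delta_N$ can be eliminated from any clause: replace it by a fresh variable and add the corresponding body. This preserves derivability at level $1$.

For an available $a$, the clauses
\[
\mathit{ball}_{a,1}(a)\leftarrow\qquad\qquad \mathit{ball}_{a,r+1}(X)\leftarrow\mathit{ball}_{a,r}(X)
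\]
make $\mathit{ball}_{a,r}$ hold exactly on the closed ball of radius $r$ around $a$. Suppose that $a$ and $a'$ are available and have integer distance $m$, and let $0<r<m$ be an integer. The body $\mathit{ball}_{a,r}(X),\mathit{ball}_{a',m-r}(X)$ holds only at the point of the segment $aa'$ at distance $r$ from $a$. Hence that point is available.

The triangle $\Delta_N$ has sides $12N$, $16N$ and $20N$, so their midpoints are available. Together with the first vertex, these are the four points $(\pm3N,\pm4N)$. Subdividing the horizontal sides of this rectangle, and then the vertical segments between them, makes all its integer points available.

Let $\Omega$ be the set of points that are available for all sufficiently large $N$. We have shown that $\Z^2\subseteq\Omega$. Suppose that $a+\Z^2\subseteq\Omega$ and that $e$ is a rational unit vector of the plane. Choose an integer $m\geq2$ with $me\in\Z^2$. For $z\in\Z^2$, subdividing the segment from $a+z$ to $a+z+me$ gives $a+z+e\in\Omega$. By induction, $\Omega$ contains every finite sum of such unit vectors. In particular $F_0\subseteq\Omega$.

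In Lemma~\ref{lem:pos} we may take $\delta=4n/(n^2+1)$ for a large integer $n$. Then $\delta e_1$ is the sum of the two unit vectors $(2n,\pm(n^2-1))/(n^2+1)$, and so $F_1\subseteq\Omega$. Since $F_1$ is finite, all its points are available for one $\Delta=\Delta_N$. Item 1 now follows from Proposition~\ref{prop:hard}.

\smallskip
\emph{A fixed program.} Take a machine for which halting from $(q_0,(n,0))$ is $\Sigma_1$-complete as a property of $n$. Extend its program from Proposition~\ref{prop:hard} by
\begin{align*}
\mathit{acc}(\bar X)&\pass T_{\mathit{skip}}(\bar X,\bar X'),\ \mathit{Init}(\bar Y),\ \mathit{load}(\bar X',\bar Y),\\
\mathit{load}(\bar X,\bar Y)&\pass T_{\mathit{dec}_1}(\bar X,\bar X'),\ T_{\mathit{inc}_1}(\bar Y,\bar Y'),\ \mathit{load}(\bar X',\bar Y'),\\
\mathit{load}(\bar X,\bar Y)&\pass T_{\mathit{zero}_1}(\bar X,\bar X'),\ T_{\mathit{skip}}(\bar Y,\bar Y'),\ q_0(\bar Y'),
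\end{align*}
and eliminate the points outside $\Delta$. These clauses transfer the input to a second quadruple, whose scale is independent of the first.

Given $n$, apply Lemma~\ref{lem:runs} to the run from $(n,0)$ that performs $\mathit{skip}$, then $\mathit{dec}_1$ $n$ times, and then $\mathit{zero}_1$. For a rational $\eps$, the conclusions of the lemma are decidable first-order statements about the reals. Searching through $\eps=1,\frac12,\frac13,\dots$, we therefore compute an $\eps$ for which they hold. Put $\bar z_n=\eps\bar x_0$. This is a quadruple of rational points, and it is $\eps$-below $(n,0)$.

Suppose that $\mathit{acc}(\bar z_n)\sharp1$ is derivable. By Lemma~\ref{lem:sound} applied to the first quadruple, the proof uses the first rule for $\mathit{load}$ exactly $n$ times, and then the second rule. By the same lemma, the second quadruple is $u$-below $(n,0)$ for some $u>0$ when $q_0$ is called. So the machine halts from $(q_0,(n,0))$, by the claim in the proof of Proposition~\ref{prop:hard}.

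Conversely, suppose that it halts. For the first quadruple use the tuples just found. For the second, apply Lemma~\ref{lem:runs}, with a scale of its own, to the run from $(0,0)$ that performs $\mathit{inc}_1$ $n$ times, then $\mathit{skip}$, and then the halting computation. No condition involves both quadruples, so these tuples together give a proof of $\mathit{acc}(\bar z_n)\sharp1$. This proves item 2.
\end{proof}

The theorem concerns an exact cost bound. For plain programs this is unavoidable, but one threshold in a clause body rules out approximation as well. Define the \emph{optimal cost} of a ground atom $A$ as the numerical infimum of the costs $\mu$ with $\cP\vdash A\sharp\mu$, which is $\infty$ if there are none.

\begin{prop}[Approximating Euclidean costs]
Consider programs and ground function-free atoms with rational points. For plain programs, one can decide whether the optimal cost is finite and, if so, compute it to any given precision. For programs that are plain except for one threshold, finiteness of the optimal cost is undecidable.
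\end{prop}

\begin{proof}
Choose a cube $[-R,R]^d$, with $R$ an integer, that contains the points of the instance, and a large common multiple $m$ of their denominators. Clamp every coordinate to $[-R,R]$ and round it to a nearest multiple of $1/m$. This map fixes the points of the instance and increases distances by at most $\sqrt d/m$. Extended to terms as in Lemma~\ref{lem:finite}, it turns a proof of cost $\mu$ from a plain program into a proof of cost $\mu+\sqrt d/m$ on a finite grid. The least cost of a grid proof is $\infty$ or one of finitely many distances, and can be computed by saturation. It lies between the optimal cost and the optimal cost plus $\sqrt d/m$.

For the second claim, add the clause $\mathit{ok}\leftarrow\mathit{go}\sharp1$ to the programs used for Theorem~\ref{thm:euclid}(1). Then $\mathit{ok}$ has finite optimal cost iff $\mathit{go}\sharp1$ is derivable.
\end{proof}

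\section{Conclusions}
\label{sec:conclusions}

We have determined, for convex proximity relations, when the least models of flat SQCLP programs are decidable over every fixed finite set of points and levels. This happens exactly when vectors are compared, in some basis, by the rule that \citet{RR10} use for compound terms. The following items spell out some instances.

\begin{enumerate}
\item On the real line every convex proximity relation is coordinatewise. Undecidability therefore begins in dimension two.
\item For the $\ell_p$ distance with $1\leq p\leq\infty$ and $d\geq2$, the decidable cases are $p=\infty$, and $p=1$ with $d=2$. In all other cases, plain programs are already undecidable at cost $1$.
\item Derivability from a plain program at level $\lambda$ depends only on $K_\lambda$. Hence Theorem~\ref{thm:euclid} also holds for the $\cU$-valued relation $1/(1+\|x-y\|_2)$ at level $\frac12$, and for the $\mathcal B$-valued relation $\|x-y\|_2\leq1$. The lower bound does not need graded qualification.
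\item Strict products do not preserve decidability. On the plane, the $\ell_\infty$ and $\ell_1$ distances are both coordinatewise. Their pairing is a convex $\cW\otimes\cW$-valued relation whose cut at $(2,3)$ is an octagon, so plain programs are undecidable at that level.
\end{enumerate}

The fixpoint characterization of \citet[Theorem~3.1]{RR10} guarantees that each member of a least model appears after finitely many iterations. For the plain Euclidean programs of Theorem~\ref{thm:euclid}(1), membership at any given stage is decidable by Tarski's theorem. Consequently, no computable function of the program bounds the stage at which $\mathit{go}\sharp1$ appears when it is derivable.

A classical result with the same boundary is due to \citet{Nac50}: a finite-dimensional real normed space has a parallelotope as its unit ball iff every family of pairwise intersecting closed balls has a common point. Failure of this property shows that pairwise tests do not suffice for solving proximity conditions. Theorem~\ref{thm:plain} shows that, in the presence of recursion, every such failure supports universal computation.

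Some questions remain open. Our reduction uses predicates of arity four, and we do not know whether Euclidean programs with only unary predicates are decidable. The least number of points that gives undecidability for other norms is also unknown. Finally, the soundness of the simulation rests on convexity and translation invariance, so relations such as cosine similarity would need a further argument.

\end{document}
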